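# How Global Must a Near-Orthogonality Regularizer Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A near-orthogonality regularizer should prefer diverse functions to redundant ones. Xie, Póczos and Xing conjectured that global measures of orthogonality are preferable to pairwise ones. We determine how far a pairwise regularizer can be improved, in the worst case, by allowing sums of arbitrary terms that each involve at most $r$ functions. Consider $K$ unit-norm functions in an infinite-dimensional RKHS, and let $1/K\le\delta\le1/4$ and $1\le\rho\le K/2$. We ask that every family in which a $1-\delta$ fraction of the members are orthogonal to all others be preferred to every family of rank at most $\rho$. The least order that achieves this is $r=\Theta(1+\delta\sqrt\rho)$. We also determine how well order $r$ can reproduce the preferences of the global divergences. For $2\le r<K$, the best distortion is $1+\sqrt K/r$, up to a factor $O(\log K)$ for the von Neumann divergence, and up to a constant for the log-determinant divergence on Gram matrices with eigenvalues at least $1/10$. These lower bounds come from two very different random partitions that have exactly the same law on every $r$ indices. The same construction raises the lower bound for unbounded-error entropy testing on $K$ symbols from $\Omega(K^{1/4}/\log K)$ to a nearly optimal $\Omega(\sqrt K/\log K)$.

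## 1 INTRODUCTION

Many kernel methods learn functions $f_1,\dots,f_K$ in a reproducing kernel Hilbert space (RKHS), and waste capacity when these functions repeat one another. Xie, Póczos and Xing (2017) discourage repetition by penalizing a Bregman divergence between the Gram matrix and the identity. They study the squared Frobenius norm (SFN), the von Neumann divergence (VND) and the log-determinant divergence (LDD). Of the three, only SFN is a sum over pairs. The authors conjecture that a global measure is preferable, and VND and LDD do perform better in their experiments.

This leaves open whether the weakness belongs to SFN or to locality itself. A better pairwise penalty, or one on triples, or VND averaged over small batches of functions, might do everything that a global divergence does.

We show that none of them can. Say that a regularizer has *order* $r$ if it is a sum of terms that each depend on at most $r$ functions. The terms may be negative, discontinuous and unbounded. However large $K$ is, every such regularizer scores some family with only $O(r^2)$ distinct functions at least as favorably as some family in which 99% of the functions are orthogonal to all the others. For unit-norm functions, an explicit regularizer shows that $r^2$ is the right dependence.

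Our contributions, for unit-norm functions, are the following.

- We construct two random partitions of $K$ indices that agree in law on every $r$ indices. One always has at least $(1-\delta)K$ singletons, and the other always has $O(r^2/\delta^2)$ blocks.
- We find, up to an absolute constant, the order needed to prefer nearly orthogonal families to collapsed ones, when $\delta\le1/4$ and the collapsed rank is at most $K/2$. The answer includes the effect of a cap on the largest Gram eigenvalue.
- We bound from both sides how well order $r$ can reproduce the preferences of VND, and of LDD on Gram matrices with eigenvalues at least $1/10$. Without an eigenvalue floor, LDD needs order $K$.
- We deduce a nearly optimal lower bound for testing entropy with any positive advantage.

Section 2 discusses earlier work. Section 3 defines the problems and the polynomials behind the upper bounds. Section 4 states the results, and Section 5 concludes. The supplement contains the proofs.

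## 2 RELATED WORKS

Xie et al. (2017) observe that VND and LDD have no pairwise factorization, without quantifying the difference. In quantum information, Jozsa and Schlienz (2000) show that one can decrease all pairwise overlaps of three unit vectors while also decreasing their von Neumann entropy. Thus VND can disagree with every monotone pairwise penalty. We measure such disagreement for every order and for arbitrary terms.

Our lower bound is a statement about threshold degree, or equivalently about perfect $r$-wise indistinguishability (see Bogdanov et al., 2016). Bun, Kothari and Thaler (2018) prove $\widetilde\Omega(\sqrt K)$ approximate-degree bounds for testing the image size and the entropy of a list of length $K$. Kayal et al. (2026) derive a square-root quantum bound for image size from classical moment matching. Approximate-degree and bounded-error bounds require a constant margin, so they do not apply to a regularizer that may win by an arbitrarily small amount. For arbitrary margins, Bun and Thaler (2019) prove an $\widetilde\Omega(\sqrt K)$ bound for surjectivity, where no gap in image size is promised. With a gap, the best bound we know is the $\Omega(K^{1/4}/\log K)$ bound for entropy of Bouland et al. (2017, Corollary 7.3). We improve its exponent to the optimal $1/2$, and our bound for image size has no logarithmic loss.

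Several tools are borrowed. Moment matching with Poisson variables is standard in support-size and entropy lower bounds (Raskhodnikova et al., 2009; Wu and Yang, 2016). Interpolation at the squares underlies the dual polynomial of Špalek (2008), and Bun, Kothari and Thaler (2018) exploit the decay of such weights. We also use the paintbox of Kingman (1978), tilting by total mass as in Pitman (2003), and Gauss quadrature (Golub and Welsch, 1969). Our upper bounds use Chebyshev polynomials in the manner of Linial and Nisan (1990). The main new step turns the Poisson construction into one whose guarantees hold with probability one, while all $r$-wise marginals still agree exactly.

## 3 METHOD

Let $\mathcal H$ be a real infinite-dimensional RKHS. A *family* is a tuple $\mathcal F=(f_1,\dots,f_K)$ of unit-norm functions, with Gram matrix $G_{ij}=\langle f_i,f_j\rangle$. The two global divergences are

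$$\Omega_{vN}(\mathcal F)=\operatorname{tr}(\mathbf G\log\mathbf G-\mathbf G+\mathbf I),\qquad \Omega_{ld}(\mathcal F)=\operatorname{tr}(\mathbf G-\mathbf I-\log\mathbf G),$$

with $0\log0=0$. Logarithms are natural, $[K]=\{1,\dots,K\}$, and $c,C$ denote positive absolute constants whose values may change.

### 3.1 REGULARIZERS OF ORDER $r$

A regularizer $\Psi$ has order $r$ if, for some real-valued functions $\psi_S$,

$$\Psi(\mathcal F)=\sum_{S\subseteq[K],\ |S|\le r}\psi_S\big((f_i)_{i\in S}\big).\tag{1}$$

SFN has order 2. A combination of the mean and variance of the pairwise angles, as in Xie et al. (2015), has order 4. The average of any finite penalty over all batches of $r$ functions has order $r$. If $P$ is a polynomial of degree at most $r$, then $\operatorname{tr}P(\mathbf G)$ has order $r$, because $\operatorname{tr}\mathbf G^j=\sum G_{i_1i_2}\cdots G_{i_ji_1}$.

### 3.2 CASE STUDIES

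We consider two tasks. Both depend only on which of two families a regularizer prefers, so rescaling it cannot help.

**Detecting Collapse.** Let $\mathcal N(\delta,\Lambda)$ consist of the families in which at least $(1-\delta)K$ members are orthogonal to all other members and $\lambda_{\max}(\mathbf G)\le\Lambda$. The eigenvalue condition is automatic when $\Lambda=\delta K\ge1$. Let $\mathcal C(\rho)$ consist of the families of rank at most $\rho$. Define $r^*$ as the least $r\ge1$ for which some $\Psi$ of order $r$ satisfies

$$\Psi(\mathcal F')<\Psi(\mathcal F)\quad\text{for all }\mathcal F'\in\mathcal N(\delta,\Lambda),\ \mathcal F\in\mathcal C(\rho).\tag{2}$$

**Reproducing the Preferences of a Divergence.** Fix a divergence $\Omega$ and a class of families. The *distortion* $\beta_r(\Omega)$ is the infimum of the $\beta\ge1$ for which some $\Psi$ of order $r$ satisfies, throughout the class,

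$$\Psi(\mathcal F)\le\Psi(\mathcal F')\ \Longrightarrow\ \Omega(\mathcal F)\le\beta\,\Omega(\mathcal F').\tag{3}$$

Condition (3) says that on every set of candidate models, every minimizer of $\Psi$ minimizes $\Omega$ to within a factor $\beta$.

### 3.3 CHEBYSHEV REGULARIZERS

All our upper bounds use regularizers $\operatorname{tr}P(\mathbf G)$ built from the following polynomials.

**Lemma 1** *Let $a,\Lambda>0$ and let $n\ge1$ be odd. There is a polynomial $R_a$ of degree $n-1$ such that*

$$R_a(x)\ge\frac1{x+a}\quad(x\ge0),\qquad R_a(x)\le\frac{1+\Lambda/(an^2)}{x+a}\quad(0\le x\le\Lambda).$$

*Proof.* Let $T_n$ be the Chebyshev polynomial, put $\varepsilon=1/T_n(1+2a/\Lambda)$, and set

$$R_a(x)=\frac{1-\varepsilon T_n(1-2x/\Lambda)}{(1-\varepsilon)(x+a)}.$$

The numerator vanishes at $-a$, so $R_a$ is a polynomial. Since $n$ is odd, $T_n\le1$ on $(-\infty,1]$, which gives the first bound. On $[-1,1]$ we have $T_n\ge-1$. Also $T_n(1+y)\ge1+n^2y$ for $y\ge0$, so $(1+\varepsilon)/(1-\varepsilon)\le1+\Lambda/(an^2)$. This gives the second bound. ∎

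## 4 ANALYSIS

We first give the example behind the lower bounds, and then apply it to the two tasks.

**Theorem 1** *Let $C_0=10^9$. For all integers $K,r\ge1$ and all $\delta\in(0,1)$, there are random partitions $\Pi_0,\Pi_1$ of $[K]$ such that:*

1. *their restrictions to any set of at most $r$ indices have the same law;*
2. *$\Pi_0$ has at least $(1-\delta)K$ singletons, with probability one;*
3. *$\Pi_1$ has at most $C_0r^2/\delta^2$ blocks, with probability one.*

In the construction, a few large blocks of $\Pi_0$ reproduce every pattern of coincidences that $r$ indices can see in $\Pi_1$. To turn a partition into a family, we assign orthonormal functions to its blocks.

**Detecting Collapse.** The example is optimal up to the value of $C_0$, as the next theorem shows.

**Theorem 2** *Let $0<\delta\le1/4$, let $1\le\Lambda\le\delta K$, and let $\rho$ be an integer with $1\le\rho\le K/2$. Then*

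$$c\left(1+\sqrt{\frac{\delta\rho\Lambda}{K}}\right)\ \le\ r^*\ \le\ 3+5\sqrt{\frac{\delta\rho\Lambda}{K}}.$$

*In particular, $r^*=\Theta(1+\delta\sqrt\rho)$ when there is no eigenvalue cap.*

The theorem has three consequences.

First, it proves a worst-case form of the conjecture of Xie et al. (2017). VND is at most $\delta K\log K$ on $\mathcal N(\delta,\Lambda)$ and, by Jensen's inequality, at least $K\log(K/\rho)$ on $\mathcal C(\rho)$. It therefore detects collapse to every rank $\rho<K^{1-\delta}$. With no cap, a regularizer of fixed order already fails at a rank that does not grow with $K$.

Second, the theorem says when low order is enough. For fixed $\delta$, bounded order suffices exactly when $\Lambda=O(K/\rho)$.

Third, order $O(\sqrt K)$ suffices throughout the stated range, so this task does not need terms that involve all $K$ functions.

**Reproducing the Preferences of a Divergence.** The same scale governs the second task.

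**Theorem 3** *Let $2\le r<K$ and put $z=\sqrt K/r$.*

*(a) On all families, $c(1+z/\log K)\le\beta_r(\Omega_{vN})\le C(1+z)$.*

*(b) On families with $\mathbf G\succeq\mathbf I/10$, $c(1+z)\le\beta_r(\Omega_{ld})\le C(1+z)$.*

*(c) On families with $\mathbf G\succ0$, $\beta_r(\Omega_{ld})=\infty$.*

In (a) and (b), replacing pairs by $r$-tuples thus gains only a factor of about $r$, until $r$ reaches about $\sqrt K$.

**Testing Entropy.** Theorem 1 also applies to the problem studied by Bouland et al. (2017).

**Corollary 1** *Let $K$ be sufficiently large. Suppose a distribution on $[K]$ has entropy either at most $\log K-3$ or at least $\log K-1$. Any algorithm that decides which, with probability strictly greater than $1/2$ on every such distribution, needs $\Omega(\sqrt K/\log K)$ samples in the worst case. Conversely, $O(\sqrt K)$ samples suffice.*

## 5 CONCLUSIONS AND FUTURE WORKS

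No choice of low-order terms removes the worst-case gap between pairwise and global near-orthogonality regularizers. We have found the order needed to detect collapse up to a constant factor, and trace polynomials attain it.

The results concern the preferences of a regularizer. They do not bound test error on a particular data distribution, and our constant $C_0$ is too large to explain experiments with a few hundred functions. It remains to find the best constant, and to close the logarithmic gaps in Theorem 3(a) and Corollary 1.

# SUPPLEMENT

## A PROOF OF THEOREM 1

Fix $r$. We build two Poisson processes with matching moments, replace their unbounded ingredients by bounded ones, and sample partitions from the result. Write $(x)_j=x(x-1)\cdots(x-j+1)$.

### A.1 BOUNDED SUBSTITUTES

A *substitute* for a random variable is another random variable with the same first $r$ moments.

**Lemma 2**

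*(a) A Gamma variable of shape $k>0$ and scale one has a finitely supported substitute in $(0,2k+4r]$. If $k\ge4r$, this substitute is also at least $k/4$.*

*(b) A Poisson variable of mean $W$ has an integer-valued substitute in $[0,5W+6r]$.*

*(c) If $L$ is an integer with $\max(5r,10qK)\le L<K$, then $\mathrm{Bin}(K,q)$ has an integer-valued substitute in $[0,L]$.*

*Proof.* (a) The $r$-point Gauss quadrature rule has positive weights and is exact through degree $2r-1$. Its nodes are the eigenvalues of the Jacobi matrix (Golub and Welsch, 1969). For the Laguerre weight $y^{k-1}e^{-y}$, this matrix has diagonal entries $2i+k$ for $0\le i<r$ and off-diagonal entries $\sqrt{i(i+k-1)}$ for $1\le i<r$. It equals $\mathbf B\mathbf B^\top$, where $\mathbf B$ is bidiagonal with $B_{ii}=\sqrt{k+i}$ and $B_{i,i-1}=\sqrt i$.

The matrix $\mathbf B$ is invertible, and its off-diagonal part has norm at most $\sqrt r$. Its singular values are therefore positive and lie between $\sqrt k-\sqrt r$ and $\sqrt{k+r}+\sqrt r$. Squaring gives (a).

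For the other parts we need an auxiliary variable. Let $L\ge5r$ be an integer. Apply (a) with $k=L+1-r\ge4L/5\ge4r$ to get $Y\ge L/5$. Reweight the law of $Y$ by $Y^r/\mathbb EY^r$, and let $U$ be the reciprocal of the reweighted variable. Then

$$0<U\le\frac5L,\qquad \mathbb EU^j=\frac{\Gamma(L+1-j)}{\Gamma(L+1)}=\frac1{(L)_j}\quad(0\le j\le r).\tag{4}$$

(b) Take $L=\lceil5(W+r)\rceil\le5W+6r$, so that $WU\le1$. The mixture $\mathrm{Bin}(L,WU)$ has $j$th factorial moment $(L)_jW^j\,\mathbb EU^j=W^j$ for $j\le r$. These are the Poisson factorial moments.

(c) Let $V$ be the substitute from (a) for shape $K-L$, independent of $U$. Put $q'=q(1+VU)$. Then

$$q'\le q\left(1+\frac{5(2K-2L+4r)}L\right)\le\frac{10qK}L\le1.$$

Let $Y_1,Y_2$ be independent Gamma variables of shapes $L+1$ and $K-L$. By (4), $U$ is a substitute for $1/Y_1$. Since $Y_1/(Y_1+Y_2)$ has law $\mathrm{Beta}(L+1,K-L)$,

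$$\mathbb E(1+VU)^j=\mathbb E\left(\frac{Y_1+Y_2}{Y_1}\right)^j=\frac{(K)_j}{(L)_j}\quad(j\le r).$$

The mixture $\mathrm{Bin}(L,q')$ therefore has factorial moments $(K)_jq^j$ for $j\le r$, as required. ∎

### A.2 TWO INTENSITY MEASURES

Let $\theta_i=4^i$ for $0\le i\le I$, where $I$ is chosen so that $4r\le\theta_I<16r$. Let $\nu_0$ be the measure on $(0,\infty)$ with density

$$\sum_{i=0}^I11\,\theta_i^{-5/2}e^{-t/\theta_i}.\tag{5}$$

Its total mass is at most $11\sum_i8^{-i}<13$.

**Lemma 3** *For each $\xi\in(0,1)$, there is a nonnegative measure $\nu_1$ on $(0,\infty)$, of total mass at most $\xi^{-2}+26$, such that*

$$\int t^k\,d\nu_1=\int t^k\,d\nu_0\quad(2\le k\le r),\qquad \Delta:=\int t\,d(\nu_1-\nu_0)\ge\frac1\xi-4.$$

*Proof.* Let $\ell_1,\dots,\ell_r$ be the Lagrange basis polynomials for the nodes $1^2,\dots,r^2$. For $0\le y\le1$,

$$|\ell_j(y)|\le|\ell_j(0)|=\frac{2(r!)^2}{(r-j)!\,(r+j)!}=2\prod_{i=1}^j\left(1-\frac j{r+i}\right)\le2e^{-j^2/(2r)}.\tag{6}$$

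Define a signed measure $\kappa$ by

$$\int\varphi\,d\kappa=\int_1^2\sum_{j=1}^r\ell_j(\xi/u)\,\frac{\varphi(uj^2)}{(uj^2)^2}\,du.$$

For $2\le k\le r$, interpolating $y\mapsto(uy)^{k-2}$ and evaluating at $y=\xi/u$ gives $\int t^k\,d\kappa=\xi^{k-2}$. By (6), $|\int t\,d\kappa|\le2\sum_jj^{-2}<4$.

The measure $\kappa$ has a density, which vanishes for $t<1$. At a point $t\ge1$, only indices with $t/2\le j^2\le t$ contribute, and there are at most $\sqrt t$ of them. After the substitution $t=uj^2$, each contributes at most $2e^{-t/(4r)}t^{-2}j^{-2}$ in absolute value. The density is thus bounded in absolute value by

$$4t^{-5/2}e^{-t/(4r)}.$$

For $t\ge\theta_I$, this is at most the last term of (5). Otherwise $t=y\theta_i$ for some $i<I$ and $y\in[1,4]$. Then $4e^yy^{-5/2}\le4e<11$, so the bound is at most term $i$ of (5). Hence $|\kappa|\le\nu_0$.

Let $\nu_1$ be $\nu_0-\kappa$ plus a point mass of weight $\xi^{-2}$ at $\xi$. The point mass has $k$th moment $\xi^{k-2}$, and $0\le\nu_0-\kappa\le2\nu_0$. All the claims follow. ∎

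### A.3 TWO RANDOM CONFIGURATIONS

A *configuration* consists of finitely many positive numbers $t_1,\dots,t_N$, called atoms, and a number $D\ge0$, called dust. Put

$$p_1=D+\sum_it_i,\qquad p_k=\sum_it_i^k\quad(k\ge2).$$

Two random configurations are *equivalent* if they have the same finite value of $\mathbb E[p_{k_1}\cdots p_{k_l}]$ whenever $k_1+\dots+k_l\le r$. Three operations preserve equivalence.

- **(E1)** In a union of independent configurations, we may replace each part by an equivalent one. Indeed, each $p_k$ is additive over the parts, so we can expand the product and factor the expectations.
- **(E2)** Suppose there is no dust, and the atoms are i.i.d. with finite moments and independent of their number $N$. We may replace $N$ by a nonnegative integer-valued substitute. Indeed, $\mathbb E[p_{k_1}\cdots p_{k_l}\mid N]$ is a polynomial in $N$ of degree at most $l\le r$.
- **(E3)** Suppose there is no dust, and there are exactly $N\ge1$ independent exponential atoms of mean $\theta$. They can be written as $\theta Y(d_1,\dots,d_N)$, where $Y$ is Gamma of shape $N$ and is independent of the proportions $d_i$, which sum to one. We may replace $Y$ by a positive substitute, because $p_{k_1}\cdots p_{k_l}$ is homogeneous of degree at most $r$.

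**Lemma 4** *For each $\delta\in(0,1)$, there are equivalent random configurations $\mathsf c_0,\mathsf c_1$ with the following almost sure properties. In $\mathsf c_0$, the dust is positive and the atoms sum to at most $\delta p_1/20$. In $\mathsf c_1$, there is no dust and there are at most $C_0r^2/\delta^2$ atoms.*

*Proof.* Apply Lemma 3 with $\xi=\delta/12000$. Initially, let $\mathsf c_0$ have dust $r^2\Delta$ and atoms from a Poisson process of intensity $r^2\nu_0$. Let $\mathsf c_1$ have no dust and atoms from a Poisson process of intensity $r^2\nu_1$.

For a Poisson process of intensity $\nu$, the joint cumulant of $p_{k_1},\dots,p_{k_l}$ is $\int t^{k_1+\dots+k_l}\,d\nu$. Deterministic dust changes only the first cumulant of $p_1$. By Lemma 3, the two configurations have the same joint cumulants whenever $k_1+\dots+k_l\le r$. The moment–cumulant formula shows that they are equivalent.

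In $\mathsf c_1$, apply (E2) with Lemma 2(b). The number of atoms becomes at most

$$5r^2(\xi^{-2}+26)+6r\le C_0r^2/\delta^2.$$

By (5), the atoms of $\mathsf c_0$ form a union of independent parts indexed by $i$. Part $i$ has a Poisson number of atoms, with mean $W_i=11r^2\theta_i^{-3/2}$, and each atom is exponential with mean $\theta_i$. Use (E2) to make its number of atoms $N_i$ at most $5W_i+6r$. Conditionally on $N_i$, use (E3) and Lemma 2(a) to make their sum at most $\theta_i(2N_i+4r)$. By (E1), equivalence is preserved.

Since $\sum_i\theta_iW_i\le22r^2$ and $\sum_i\theta_i\le22r$, the atoms now sum to at most

$$\sum_i\theta_i(10W_i+16r)\le572r^2.$$

The dust is at least $11996r^2/\delta$, and $572/11996<1/20$. ∎

### A.4 FROM CONFIGURATIONS TO PARTITIONS

If $K\le C_0r^2/\delta^2$, let both partitions consist of singletons. Assume from now on that $K>C_0r^2/\delta^2$.

Reweight the law of each configuration in Lemma 4 by $p_1^r/\mathbb Ep_1^r$. The two normalizing constants are equal and positive. The almost sure properties remain true, and now $p_1>0$ almost surely on both sides.

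Given a configuration, let each index in $[K]$ independently choose atom $i$ with probability $t_i/p_1$, or the dust with probability $D/p_1$. Indices that choose the same atom form a block. Each index that chooses the dust forms a singleton. Call the resulting partitions $\widetilde\Pi_0$ and $\Pi_1$. Property 3 holds because $\mathsf c_1$ has no dust.

Fix a set $S$ of exactly $r$ indices, and a partition $\sigma$ of $S$ with block sizes $k_1,\dots,k_l$. Consider the event that each block of $\sigma$ lies within a block of the sampled partition. Given the configuration, this event has probability $p_{k_1}\cdots p_{k_l}/p_1^r$. Its overall probability is therefore

$$\frac{\mathbb E[p_{k_1}\cdots p_{k_l}]}{\mathbb Ep_1^r},$$

with expectations taken before reweighting. By equivalence, this is the same on both sides. As $\sigma$ varies, these probabilities determine the law of the restriction to $S$, by Möbius inversion on the partition lattice. Smaller sets follow by taking marginals. So $\widetilde\Pi_0$ and $\Pi_1$ satisfy property 1.

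It remains to make property 2 hold with probability one. Given $\mathsf c_0$, let $q\le\delta/20$ be the probability of choosing an atom. We can sample $\widetilde\Pi_0$ in three steps: draw $Z\sim\mathrm{Bin}(K,q)$, pick a uniform set $A\subseteq[K]$ of size $Z$, and let the indices in $A$ choose atoms independently, in proportion to their sizes.

Put $L=\lfloor\delta K\rfloor$. Our assumption on $K$ gives $5r\le L<K$ and $L\ge\delta K/2\ge10qK$. Replace $Z$ by its substitute from Lemma 2(c), and call the resulting partition $\Pi_0$. For any set $J$ of size $j\le r$,

$$\Pr(J\subseteq A\mid\mathsf c_0)=\frac{\mathbb E[(Z)_j\mid\mathsf c_0]}{(K)_j}=q^j,$$

exactly as before. By inclusion–exclusion, the conditional law of $A\cap S$ is unchanged for $|S|\le r$, so property 1 still holds. Every index outside $A$ is a singleton and $|A|\le\delta K$, which is property 2. ∎

## B PROOF OF THEOREM 2

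We use the following observation for all the lower bounds on regularizers.

**Lemma 5** *Suppose two finitely supported random families have the same law on every set of at most $r$ indices. For each $\Psi$ of order $r$, there are an outcome $\mathcal F'$ of the first and an outcome $\mathcal F$ of the second with $\Psi(\mathcal F)\le\Psi(\mathcal F')$.*

*Proof.* By (1), $\Psi$ has the same mean under both laws. Choose $\mathcal F'$ with value at least the mean and $\mathcal F$ with value at most the mean. ∎

Fix orthonormal functions $e_1,\dots,e_K,e_1',\dots,e_K'$ in $\mathcal H$. Given a partition $\Pi$, assign its blocks distinct labels from $[K]$ uniformly at random. Let $X_i$ be the label of the block containing $i$, and put $f_i=e_{X_i}$. The law of $(X_i)_{i\in S}$ depends only on the law of the restriction of $\Pi$ to $S$. The nonzero eigenvalues of the Gram matrix are the block sizes.

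**Lower bound.** Put $w=\sqrt{\delta\rho\Lambda/K}$, and suppose $1\le r\le w/\sqrt{3C_0}$. Let $m=\lceil2\delta K/\Lambda\rceil$, so that $m\le3\delta K/\Lambda\le K$. Split $[K]$ into $m$ groups, each of size at most $2K/m\le\Lambda/\delta$. Apply Theorem 1 independently in each group, and take unions.

The two resulting partitions still agree in law on every $r$ indices. The first has at least $(1-\delta)K$ singletons and no block larger than $\Lambda$. The number of blocks in the second is at most

$$\frac{mC_0r^2}{\delta^2}\le\frac{3C_0Kr^2}{\delta\Lambda}\le\rho.$$

The associated families lie in $\mathcal N(\delta,\Lambda)$ and $\mathcal C(\rho)$ respectively, so Lemma 5 rules out (2). Hence $r^*\ge\max(1,w/\sqrt{3C_0})$.

**Upper bound.** Put $b=K/\rho\ge2$, $a=b/(12\delta)$ and $h(x)=(x-1)^2/(x+a)$. Let $n$ be the least odd integer with $n\ge5w$. Using Lemma 1, define

$$\Psi(\mathcal F)=\operatorname{tr}\big[(\mathbf G-\mathbf I)^2R_a(\mathbf G)\big].$$

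Its order is $n+1\le5w+3$.

Let $\mathcal F'\in\mathcal N(\delta,\Lambda)$. At most $\delta K$ of its Gram eigenvalues differ from one, and their total over all $K$ indices is $K$. Hence $\sum_i(\lambda_i-1)_+=\sum_i(1-\lambda_i)_+\le\delta K$. For $x\ge0$ we have $h(x)\le(x-1)_++(1-x)_+/a$. Since $\Lambda/(an^2)=12w^2/n^2\le12/25$, Lemma 1 gives

$$\Psi(\mathcal F')\le\frac{37}{25}\,\delta K\left(1+\frac1a\right).$$

Let $\mathcal F\in\mathcal C(\rho)$. Its largest $\rho$ eigenvalues have mean $b$, and the others vanish. The function $h$ is convex on $[0,\infty)$, so

$$\Psi(\mathcal F)\ge(K-\rho)h(0)+\rho h(b)=K\left(1+\frac1a\right)\frac{b-1}{a+b}.$$

Finally,

$$\frac{b-1}{a+b}=\delta\,\frac{1-1/b}{1/12+\delta}\ge\frac32\,\delta.$$

Since $3/2>37/25$, condition (2) holds. ∎

## C PROOF OF THEOREM 3

**Lower bounds in (a) and (b).** Put $\delta=\sqrt{2C_0}/z$. If $\delta\ge1$, then $z$ is bounded and both bounds follow from $\beta_r\ge1$. Otherwise apply Theorem 1, so that $\Pi_1$ has at most $K/2$ blocks.

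For (a), use the families $f_i=e_{X_i}$ from Section B. Their VND is $\sum t\log t$, summed over the block sizes $t$. This is at most $\delta K\log K$ under $\Pi_0$. By Jensen's inequality, it is at least $K\log2$ under $\Pi_1$. Lemma 5 gives $\beta_r\ge\log2/(\delta\log K)$.

For (b), use $f_i=\sqrt{0.9}\,e_{X_i}+\sqrt{0.1}\,e_i'$, so that $\mathbf G\succeq\mathbf I/10$. Under $\Pi_0$, at most $\delta K$ eigenvalues differ from one, so $\Omega_{ld}=-\log\det\mathbf G\le\delta K\log10$. Under $\Pi_1$, at least $K/2$ eigenvalues equal $1/10$. Every term $\lambda-1-\log\lambda$ is nonnegative, so $\Omega_{ld}\ge(K/2)(\log10-0.9)$. Lemma 5 gives $\beta_r\ge c/\delta$.

**Upper bounds in (a) and (b).** Write $\Omega=\operatorname{tr}\phi(\mathbf G)$, where $\phi(x)=x\log x-x+1$ in (a) and $\phi(x)=x-1-\log x$ in (b). Define

$$g(x)=\int\frac{d\mu(\tau)}{x+\tau}.$$

In (a), $\mu$ has density $\tau/(1+\tau)^2$ on $(0,\infty)$. In (b), $\mu$ is the unit mass at $1$.

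In (a) we have $\phi(x)=(x-1)^2g(x)$. Indeed, both sides and their first derivatives vanish at $1$, and the right side has second derivative $\int_0^\infty2\tau(x+\tau)^{-3}d\tau=1/x$. In (b), the ratio of $\phi(x)$ to $(x-1)^2g(x)$ extends to a positive continuous function on $[1/10,\infty)$ and tends to $1$ at infinity. So in both cases, on the relevant range of eigenvalues,

$$c\,\phi(x)\le(x-1)^2g(x)\le C\,\phi(x).\tag{7}$$

In both cases $g$ is decreasing, $g(0)=1$, and $g(u)\ge\mu((0,1])/(1+u)\ge c/(1+u)$. As a mixture of log-convex functions, $g$ is log-convex. Hence $g(x+u)\ge g(x)g(u)$ for $x,u\ge0$.

Let $n$ be the largest odd integer not exceeding $r-1$, so that $n\ge r/3$. Put $\Lambda=r\sqrt K$ and $u=\Lambda/n^2\le9z$. With the polynomials of Lemma 1, set

$$Q(x)=\frac1{g(u)}\int R_{u+\tau}(x)\,d\mu(\tau).$$

By Lemma 1, the integral converges absolutely at each point of $[0,\Lambda]$. By interpolation it converges coefficientwise, so $Q$ is a polynomial of degree at most $n-1$. Lemma 1 also gives

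$$Q(x)\ge\frac{g(x+u)}{g(u)}\ge g(x)\quad(x\ge0),$$

$$Q(x)\le\frac{2g(x+u)}{g(u)}\le C(1+z)\,g(x)\quad(0\le x\le\Lambda).$$

Let $\Psi=\operatorname{tr}[(\mathbf G-\mathbf I)^2Q(\mathbf G)]$, which has order $r$. Suppose $\Psi(\mathcal F)\le\Psi(\mathcal F')$. If all Gram eigenvalues of $\mathcal F'$ are at most $\Lambda$, then (7) and the bounds on $Q$ give

$$\Omega(\mathcal F)\le C\,\Psi(\mathcal F)\le C\,\Psi(\mathcal F')\le C(1+z)\,\Omega(\mathcal F').$$

Otherwise $\Omega(\mathcal F')\ge\phi(\Lambda)$, where $\Lambda\ge\max(3,\sqrt K)$. In (a), $\phi(\Lambda)\ge c\Lambda\log K$, while every family has $\Omega\le K\log K$. In (b), $\phi(\Lambda)\ge c\Lambda$, while every family in the class has $\Omega\le K\log10$. In both cases $\Omega(\mathcal F)/\Omega(\mathcal F')\le CK/\Lambda=Cz$.

**Part (c).** For $\sigma\in\{\pm1\}^K$ and $\eta\in(0,1)$, let

$$f_i=\sqrt{\frac{1-\eta}2}\,(e_i+\sigma_ie_{i+1})+\sqrt\eta\,e_i',$$

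with indices taken modulo $K$. The matrix with columns $e_i+\sigma_ie_{i+1}$, in the basis $e_1,\dots,e_K$, has determinant $1-(-1)^K\prod_i\sigma_i$.

If $\prod_i\sigma_i=(-1)^K$, then $\eta$ is a Gram eigenvalue, so $\Omega_{ld}\ge\eta-1-\log\eta$. For the opposite product, $\Omega_{ld}$ stays bounded as $\eta\to0$, uniformly over the finitely many $\sigma$.

Draw $\sigma$ uniformly subject to either value of the product. Any $K-1$ signs are then independent and uniform, and $f_i$ depends only on $\sigma_i$. Lemma 5 therefore applies for every $\eta$. Letting $\eta\to0$ shows that no finite $\beta$ satisfies (3). ∎

## D PROOF OF COROLLARY 1

Take $\delta=1/\log K$ and $r\le\delta\sqrt{K/(e^3C_0)}$. Label the partitions of Theorem 1 as in Section B, and consider the empirical distribution of $X_1,\dots,X_K$. Under $\Pi_0$, the singletons alone contribute entropy at least $(1-\delta)\log K=\log K-1$. Under $\Pi_1$, the support has size at most $K/e^3$, so the entropy is at most $\log K-3$.

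Drawing $r$ samples amounts to reading $X_i$ at $r$ independent uniform indices. The samples thus have the same law in both cases, and every algorithm has the same average acceptance probability in both. It cannot accept with probability above $1/2$ on every outcome of the first case and below $1/2$ on every outcome of the second.

For the upper bound, we use the classical fact that $-x\log x$ has a polynomial approximation $P$ of degree $r$ with uniform error $O(r^{-2})$ on $[0,1]$ (see Wu and Yang, 2016). For $r=\lceil C\sqrt K\rceil$ and every distribution $\pi$ on $[K]$, the sum $\sum_iP(\pi_i)$ is within $1/2$ of the entropy of $\pi$.

If symbol $i$ occurs $N_i$ times among $r$ samples, then $(N_i)_j/(r)_j$ is unbiased for $\pi_i^j$ whenever $j\le r$. This gives a bounded unbiased estimator $\widehat H$ of $\sum_iP(\pi_i)$. Answer "high entropy" with probability $\tfrac12+\gamma(\widehat H-\log K+2)$, where $\gamma>0$ is small enough that this always lies in $[0,1]$. The answer is correct with probability at least $\tfrac12+\tfrac\gamma2$. ∎
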